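# Beacon Labeling: One Labeled Atom Makes Distance-Based Graph Neural Networks Complete on Crystals

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study whether a graph neural network (GNN) that sees only short interatomic distances can be complete on crystals, that is, separate all non-congruent periodic structures. Plain distance-based GNNs are incomplete at every cutoff radius. Node labeling restores completeness for finite point clouds in three dimensions, but that result needs a fully connected graph, and it is false in six dimensions. Existing results for distance-based GNNs on sparse graphs need generic positions. We prove that on crystals, labeling a single atom is enough, in every dimension and without any genericity assumption. The cutoff only has to be twice the covering radius of the crystal, however large its unit cell is, and the factor two is optimal. In fixed dimension, polynomially many layers suffice. Pooling over the position of the label further gives most expressive structural representations of atoms and of finite atom sets. At the same cutoff, unlabeled GNNs with invariant atom features are incomplete at every body order. Our result also extends to stable crystal nets, where no distances are given at all.

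## 1 Introduction

GNNs are a standard tool for predicting properties of materials [1, 2]. The atoms are the nodes, two atoms are linked when their distance is at most a *cutoff* $r$, and the distance is the edge feature. A model is *complete* if it gives different representations to any two non-congruent structures. An incomplete model must make identical predictions on some different materials, however it is trained.

Pozdnyakov and Ceriotti [3] show that distance-based GNNs are incomplete on crystals at every cutoff. There are two main kinds of positive results for distance-based models. The first covers all finite point clouds, but uses higher-order or node-marked GNNs on the **fully connected** graph [4, 5, 6]. The second allows sparse graphs, but covers only **generic** positions [7]. Neither applies to all crystals, which are infinite and usually highly symmetric. Hordan et al. [5] leave open whether a sparse variant of the 2-dimensional Weisfeiler-Lehman test (2-WL) with a distance cutoff can keep a completeness guarantee. We settle this question for crystals.

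We begin with an example of what a cutoff hides. Stack copies of the square grid $(\frac14\mathbb Z)^2$ at unit vertical spacing. Going upwards, alternate between placing a layer exactly above the previous one and shifting it by $\pm\frac1{16}$ along the first axis. In crystal $X$ all shifts are positive, while in crystal $Y$ their signs alternate. Layers four apart are aligned in $Y$ but not in $X$, so the crystals are not congruent. However, for $1.1\le r<2$, every atom sees its own layer, one aligned layer and one shifted layer. All atoms of both crystals thus have **congruent neighborhoods**, and adding angles to the description of a neighborhood does not help.

Our remedy comes from the *labeling trick* of Zhang et al. [8], which labels some nodes before running a GNN so that all representations are conditioned on them. We label one atom of the infinite crystal and call it the *beacon*. It is far from clear that this is enough. Atoms beyond the cutoff are not told their Euclidean distance to the beacon. One point does not fix an orientation. Moreover, for finite clouds in $\mathbb R^6$ one label fails even on the fully connected graph, because the stronger 2-WL fails there [4].

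We find that periodicity makes one label much more powerful. Message passing can compute the hop distance to the beacon and smooth it. The smoothed function is locally almost linear, and somewhere its slope is generic enough to act as a coordinate system. This forces two indistinguishable crystals to admit a *periodic matching* (Lemma 2). An energy argument then shows that every periodic matching is a congruence (Lemma 3). Together these give completeness for crystals, atoms and atom sets (Theorem 1), at an optimal cutoff (Proposition 2). We then extend the theory to crystal nets (Theorem 2) and to non-periodic atom features (Section 5).

## 2 Preliminaries

In this section, we define crystals, their cutoff graphs and the GNNs we study.

**Definition 1. (Crystal)** A crystal is a set $X=M+\Lambda\subset\mathbb R^d$, where $M$ is finite and nonempty and $\Lambda$ is a full-rank lattice, together with a $\Lambda$-periodic assignment of species to its atoms. Its *covering radius* is $R(X)=\max_{p\in\mathbb R^d}\min_{x\in X}|p-x|$.

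The covering radius is the radius of the largest empty ball. It depends on how the atoms are packed, and not on the size of the unit cell.

**Definition 2. (Congruence)** A congruence from $X$ to $Y$ is an isometry $g$ of $\mathbb R^d$ with $gX=Y$ that preserves species. Reflections are allowed. We write $X\simeq Y$ if one exists, and $(S,X)\simeq(S',Y)$ if one exists with $gS=S'$.

The *cutoff graph* of $X$ has all atoms of the infinite crystal as nodes. It links distinct atoms $z,w$ when $|z-w|\le r$. We write $N(z)$ for the neighbors of $z$, and $\operatorname{dist}$ for hop distance. We let $\mathcal C=\mathcal C(d,r,m,\Delta)$ be the class of crystals in $\mathbb R^d$ with $2R(X)\le r$, at most $m$ atoms per unit cell, and maximum degree at most $\Delta$.

**Definition 3. (1-WL-GNN)** Let $c_0(z)$ be the input feature of $z$. A 1-WL-GNN computes
$$c_{j+1}(z)=\Big(c_j(z),\ \{\!\{(|z-w|,\,c_j(w)) : w\in N(z)\}\!\}\Big).$$

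As usual, we identify a GNN having injective layers [9, 10] with these colors. We will often use the following fact, obtained by following a shortest path one edge at a time.

**(Partner property)** If $c_{j+i}(z)=c_{j+i}(z')$ and $\operatorname{dist}(z,w)\le i$, then some $w'$ with $\operatorname{dist}(z',w')\le\operatorname{dist}(z,w)$ has $c_j(w')=c_j(w)$.

Following [8, 11], we call $\Gamma$ a *structural representation* if $\Gamma(S,X)=\Gamma(S',Y)\Leftrightarrow(S,X)\simeq(S',Y)$.

## 3 The limitation of message passing with a cutoff

In this section, we describe two obstacles. The first is caused by the model, and the second by the graph itself.

### 3.1 Higher body order does not replace a label

Call a GNN *atom-centered invariant* if each layer updates an atom's scalar features by an isometry-invariant function of its radius-$r$ neighborhood, including the current features of the atoms there [12]. The function may use distances, angles, or invariants of any body order.

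**Proposition 1.** There are non-congruent crystals in $\mathbb R^3$ that no atom-centered invariant GNN distinguishes, at any depth, for any cutoff with $2R\le r\le 3.7R$.

The crystals of the introduction prove this. Their covering radii are at most $\sqrt{1/4+1/32}<0.54$, so $r<2$. All neighborhoods are then congruent, and by induction all atoms receive the same features at every layer. This stacking is Engel's construction from the local theory of crystals [13, 14].

### 3.2 Below twice the covering radius, the graph loses information

**Proposition 2.** For every $d\ge2$ and $\theta<2$, there are non-congruent crystals $X,Y\subset\mathbb R^d$ and a cutoff $r\ge\theta\max(R(X),R(Y))$ whose cutoff graphs are connected and isomorphic, including species and edge lengths.

Thus no method that reads only the cutoff graph has a completeness guarantee with a factor below two. This and all remaining proofs are in the appendix.

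## 4 Labeling trick for crystals

In this section, we define beacon labeling and state our main theorem. We then present the two steps of its proof and discuss its consequences.

### 4.1 Beacon labeling

**Definition 4. (Beacon labeling)** For $x\in X$, let $c^x_j$ be the colors computed from the input $(\text{species of }z,\ \mathbf 1[z=x])$. For a finite target set $S\subset X$, let $c^{S,x}_j$ be the colors computed when $\mathbf 1[z\in S]$ is appended to this input.

Both extra inputs are zero-one labels in the sense of [8]. Only the atom $x$ is labeled, and **not** its periodic images.

**Theorem 1.** Let $\ell\ge0$ be an integer, $n=\max\{10,\ \ell,\ (2md)^d(\Delta+1)\}$ and $h\ge n^{70d^2}$. The following hold for all $X,Y\in\mathcal C$.

1. *(Crystals)* If $c_h^x(x)=c_h^y(y)$ for some $x\in X$ and $y\in Y$, then $X\simeq Y$. Hence the finite set $\{c_h^x(x):x\in X\}$ is a complete invariant.
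2. *(Atoms)* $\Gamma(z,X)=\{\!\{c_h^x(z):\operatorname{dist}(x,z)\le h\}\!\}$ is a structural representation of atoms.
3. *(Atom sets)* $\Gamma(S,X)=\{\!\{c_h^{S,x}(z):z\in S,\ \operatorname{dist}(x,z)\le h\}\!\}$ is a structural representation of nonempty sets of hop diameter at most $\ell$.

Part 1 says that one run of the GNN, with the beacon on an **arbitrary** atom, determines the whole crystal. Parts 2 and 3 concern predictions for sites, atom pairs and larger clusters. The main theorem of [8] obtains structural representations by assuming a node-most-expressive GNN. On crystals, ordinary message passing and one additional label replace that assumption.

### 4.2 A beacon forces a periodic matching

The first step uses no geometry. A *periodic graph* is a connected graph with node and edge features on which $\mathbb Z^d$ acts by feature-preserving automorphisms $z\mapsto z+p$. Its edge features take the place of lengths in Definition 3. We call it *$n$-bounded* if it has at most $n$ node orbits, has maximum degree at most $n$, and satisfies
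$$\|p\|_1/n\ \le\ \operatorname{dist}(z,z+p)\ \le\ n\|p\|_1\qquad\text{for all }z,p.$$

**Lemma 1.** If $X\in\mathcal C$ and $n\ge(2md)^d(\Delta+1)$, then the cutoff graph of $X$ is an $n$-bounded periodic graph under a full-rank lattice of translations.

**Definition 5. (Periodic matching)** A periodic matching of periodic graphs $X,Y$ is a partition of $X\sqcup Y$ into finite blocks, each meeting both $X$ and $Y$, with two properties.

1. *(Equitable)* Nodes in one block have the same feature. For each block $B$ and edge feature $s$, they also have the same number of edges with feature $s$ into $B$.
2. *(Periodic)* There are a finite-index subgroup $H\le\mathbb Z^d$ and an invertible matrix $Q$ with $QH\subseteq\mathbb Z^d$ such that, for every $q\in H$, translating $X$ by $Qq$ and $Y$ by $q$ permutes the blocks.

An unlabeled 1-WL-GNN also produces an equitable partition, but its blocks are infinite. The beacon is what yields **finite** blocks.

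**Lemma 2.** Let $n\ge\max(10,d)$ and $t=n^{4d^2+26d+38}$. Let $X$ be an $n$-bounded periodic graph and $x\in X$. Every orbit of $X$ contains a node $z$ with $\operatorname{dist}(x,z)\le5t$ and the following property. If $Y$ is $n$-bounded and $c^x_{8t}(z)=c^y_{8t}(z')$ for some $y,z'\in Y$, then $X$ and $Y$ have a periodic matching. In this matching, $w\in X$ and $w'\in Y$ share a block whenever
$$\operatorname{dist}(z,w)\le n,\qquad \operatorname{dist}(z',w')\le n,\qquad c^x_{8t}(w)=c^y_{8t}(w').$$

The idea is to smooth the hop distance to the beacon by a random walk. We choose $z$ where the result has slope close to $(\beta^{-1},\dots,\beta^{-d})$ for a large $\beta$. Near $z$, this one scalar stores all $d$ lattice coordinates as base-$\beta$ digits. Equal colors therefore impose an exact affine relation between coordinates in the two graphs, which periodicity extends everywhere.

### 4.3 A periodic matching is a congruence

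**Lemma 3.** Let $X,Y$ be crystals with covering radii at most $r/2$, each acted on by a full-rank lattice of translations. For every periodic matching of their cutoff graphs, there is a congruence $g:X\to Y$ such that the blocks are exactly the pairs $\{x,gx\}$.

A matching could a priori relate several atoms to several others and distort the lattice by a linear map $T$. To rule this out, we put springs between Voronoi neighbors of $X$, with stiffnesses that hold $X$ in equilibrium. Since the matching preserves edge lengths, it preserves the spring energy. This gives $\|T\|_F^2\le d$, and by symmetry $\|T^{-1}\|_F^2\le d$. So $T$ is orthogonal, and no energy is left for any other deformation.

### 4.4 Discussion

**Crystal nets.** A *barycentric placement* of a periodic graph is a map $\xi$ to $\mathbb R^d$ with $\xi(z+p)=\xi(z)+p$ that puts each node at the mean of its neighbors. The graph is *stable* if it has an injective barycentric placement [15]. Stable nets are used to classify framework materials by their bonds alone. For them, distances are unnecessary.

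**Theorem 2.** Let $n\ge\max(10,d,\ell)$ and $h\ge n^{70d^2}$. All three parts of Theorem 1 hold for stable $n$-bounded periodic graphs, with graph isomorphism in place of congruence.

**Sparse 2-WL.** The color $c^x_j(z)$ is a color of the pair $(x,z)$, updated only along cutoff edges at $z$. Any sparse variant of 2-WL that contains this update and is run on the infinite cutoff graph is therefore complete on $\mathcal C$. This answers the question of [5] for crystals. Our proof needs periodicity and does not answer it for finite molecules.

**Depth.** The depth must grow with the unit cell. Take $\mathbb Z^d$ with $r=\sqrt d$ and $j\ge3$. Put a second species on the hyperplanes $z_1\equiv0,j\pmod{2j}$ in $X$, and on $z_1\equiv0,j-1\pmod{2j}$ in $Y$. These crystals are not congruent and have $m=2j$. Their origins have identical $h$-hop neighborhoods whenever $h\sqrt d<m/2-1$. For fixed $d$, the depth required in Theorem 1 is thus between linear and polynomial. Our exponent is very large, and we do not claim that it is practical.

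**Complexity.** Colors can be computed on finite neighborhoods of the target, which have polynomial size for fixed $d$. All three representations therefore take polynomially many messages. As in other completeness results, edge lengths are compared exactly.

## 5 Local isomorphism: beyond periodic features

Alloys, dopants and spin configurations put non-periodic features on a periodic set of sites. A finite-depth GNN can then only hope to identify a bounded neighborhood, as with local isomorphism in [8]. Beacon labeling achieves this at any prescribed radius.

**Corollary 1.** Take $X,Y,\ell,h$ as in Theorem 1, and append arbitrary features $f$ on $X$ and $f'$ on $Y$ to the input. If $\Gamma(z,X)=\Gamma(z',Y)$, then there is a congruence $g$ with $gz=z'$ and $f'(gw)=f(w)$ for all $w$ within $\ell$ hops of $z$.

## 6 Related work

The completeness of geometric GNNs has mostly been studied on finite clouds. Delle Rose et al. [4] prove that $(d-1)$-WL is complete on fully connected distance graphs in $\mathbb R^d$, and Hordan et al. [5] realize the three-dimensional case with a neural network. The closest result to ours is by Li et al. [6], who prove that one marked node makes distance-based message passing complete for finite clouds in $\mathbb R^3$. Their proof uses the marked node and the barycenter as anchors, and needs infinite cutoff. A crystal has no barycenter, and our theorem holds at a finite, optimal cutoff in every dimension. On sparse graphs, Sverdlov and Dym [7] characterize generic completeness, and Hordan et al. [16] obtain separation from higher-degree invariants under local regularity assumptions.

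For crystals, Widdowson and Kurlin [17] give a generically complete distance invariant, and Anosova and Kurlin [18] give a complete invariant built from congruence classes of sufficiently large atomic clusters. Yan et al. [19] construct complete crystal graphs by supplying lattice vectors and angles to them as inputs. In our setting, the GNN receives no coordinates, angles or lattice vectors.

Labeling a node before message passing comes from the labeling trick [8] and from ID-GNN [20]. Pooling over label positions is standard in subgraph GNNs [21]. Our proofs also borrow several tools. The smoothing estimate is the entropy method for random walks [22]. Finding a prescribed slope by minimizing a tilted function is the contact argument behind the Alexandrov maximum principle. The Voronoi weight identities are classical [23], and Lemma 3 adapts Connelly's energy method [24] to a setting where neither the correspondence of atoms nor the lattice is known.

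## 7 Conclusions

In this paper, we showed that one labeled atom makes distance-based message passing complete on crystals, and yields structural representations of their atoms and atom sets. The cutoff needed is twice the covering radius, below which the graph itself can lose information. Finding the optimal depth and treating non-periodic positions remain open.

## Appendix A. Proof of Theorem 1 and Corollary 1

We derive both statements from Lemmas 1–3. By Lemma 1, the two cutoff graphs are $n$-bounded. Also $n\ge\max(10,d)$, and $h\ge n^2t\ge100t$ for the $t$ of Lemma 2. Congruences preserve all colors, so we only need to prove that equal representations give a congruence.

**Part 1.** Let $z$ be a node that Lemma 2 provides for the beacon $x$. Since $\operatorname{dist}(x,z)\le5t$ and $h\ge13t$, the partner property gives $z'$ with $c^x_{8t}(z)=c^y_{8t}(z')$. Lemma 2 gives a periodic matching, and Lemma 3 gives a congruence.

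**Corollary 1.** Apply Lemma 2 to any beacon and to the orbit of $z$. After translating both nodes, we obtain a beacon $x$ within $5t$ hops of $z$ for which $z$ itself has the stated property.

Write $\tilde c$ for the colors with the extra features. By induction on the layer, they determine the colors $c$ without those features. Since $\Gamma(z,X)=\Gamma(z',Y)$, some $y$ has $\tilde c^x_h(z)=\tilde c^y_h(z')$. Lemmas 2 and 3 give a periodic matching whose blocks are the pairs $\{w,gw\}$ of a congruence $g$, with $gz=z'$.

Let $\operatorname{dist}(z,w)\le\ell\le n$. The partner property gives $w'$ within $n$ hops of $z'$ with $\tilde c^x_{8t}(w)=\tilde c^y_{8t}(w')$. By Lemma 2, $w$ and $w'$ share a block. Hence $w'=gw$ and $f'(gw)=f(w)$.

**Part 2.** This is Corollary 1 with constant extra features.

**Part 3.** Pick $z\in S$ and choose $x$ as above. Equality of the representations gives $z'\in S'$ and $y$ with $c_h^{S,x}(z)=c_h^{S',y}(z')$. The preceding argument used only this one equality, so it applies with $f=\mathbf 1_S$ and $f'=\mathbf 1_{S'}$. The congruence $g$ maps the $\ell$-hop ball of $z$ onto that of $z'$. These balls contain $S$ and $S'$, so $gS=S'$. ∎

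## Appendix B. Proof of Lemma 1

We show that the cutoff graph of $X\in\mathcal C$ is connected and $n$-bounded.

If the Voronoi cells of two atoms share a facet, then some point is within $R(X)$ of both, so the atoms are adjacent. Any two cells are joined by a segment between interior points that avoids all faces of codimension two. Hence the cutoff graph is connected.

Lift a spanning tree of the quotient graph by $\Lambda$. This gives a connected set $M$ containing exactly one atom of each $\Lambda$-orbit, with $|M|\le m$. Call $\lambda\in\Lambda$ an *offset* if an edge joins $M$ to $M+\lambda$. There are finitely many offsets. A path of $j$ edges from $z$ to $z+\lambda$ writes $\lambda$ as a sum of $j$ offsets, so the offsets generate $\Lambda$.

Choose offsets $b_1,\dots,b_d$ maximizing $|\det(b_1,\dots,b_d)|$, and let $p\in\mathbb Z^d$ act as translation by $\sum_ip_ib_i$. By Cramer's rule, every offset has coordinates in $[-1,1]$ in this basis. Therefore $\|p\|_1\le d\operatorname{dist}(z,z+p)$. Walking inside a translate of $M$, across one edge, and inside the next translate shows $\operatorname{dist}(z,z+b_i)\le2m$. Therefore $\operatorname{dist}(z,z+p)\le2m\|p\|_1$, and $|b_i|\le2mr$.

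The number of orbits is the number of atoms in the half-open parallelepiped spanned by the $b_i$. Cut it into $(2md)^d$ congruent pieces, each of diameter at most $r$. The atoms in one piece form a clique, so there are at most $\Delta+1$ of them. Thus there are at most $n$ orbits. Finally, $n\ge\max(d,2m,\Delta)$. ∎

## Appendix C. Proof of Lemma 2

We must choose $z$, and then build a periodic matching from the equality $c^x_{8t}(z)=c^y_{8t}(z')$. The proof has five steps. Steps 1 and 2 construct a smooth function with a prescribed slope at $z$. Steps 3 and 4 turn it into exact coordinates, and Step 5 builds the matching. We omit the beacon superscripts, and set
$$L=n^{d+2},\qquad \beta=n^{2d+9},\qquad k=(\beta^{-1},\dots,\beta^{-d}),\qquad \varepsilon=n^{-(2d^2+13d+15)}.$$

If $v\in\mathbb Z^d$ has $\|v\|_1\le\beta/2$ and its first nonzero coordinate is the $i$-th, then $|\langle k,v\rangle|\ge\beta^{-i}-\frac\beta2\beta^{-i-1}$. Hence
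$$v\in\mathbb Z^d,\quad \|v\|_1\le\beta/2,\quad |\langle k,v\rangle|<\beta^{-d}/2\quad\Longrightarrow\quad v=0.\tag{1}$$

**Step 1. Smoothing.** On any $n$-bounded periodic graph, define the symmetric Markov operator
$$Pf(w)=f(w)+\frac1{2n}\sum_{v\in N(w)}\big(f(v)-f(w)\big).$$
It commutes with translations. Let $\varepsilon_j$ be the maximum of $\|P^j(w,\cdot)-P^j(v,\cdot)\|_1$ over adjacent $w,v$. It is nonincreasing in $j$. We claim that $\varepsilon_t\le\varepsilon$.

Let $\phi_j(w)$ be the entropy of $P^j(w,\cdot)$, and let $E_j$ be its sum over orbit representatives. Since $P^{j+1}(w,\cdot)=\sum_vP(w,v)P^j(v,\cdot)$, we have
$$\phi_{j+1}(w)-P\phi_j(w)=\sum_vP(w,v)\,\mathrm{KL}\big(P^j(v,\cdot)\,\|\,P^{j+1}(w,\cdot)\big)\ \ge\ 0.$$
Choose a representative $w$ and a neighbor attaining $\varepsilon_j$. Keep only the terms of this neighbor and of $w$ itself, both of which have weight at least $1/(2n)$. By Pinsker's inequality and the triangle inequality, the right side is at least $\varepsilon_j^2/(8n)$.

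Since $P$ is symmetric and $\phi_j$ is periodic, $P\phi_j$ and $\phi_j$ have the same sum over representatives. Thus $E_{j+1}-E_j\ge\varepsilon_j^2/(8n)$, and $t\varepsilon_t^2\le8nE_t$.

Two nodes of one orbit in a $t$-hop ball differ by a translation with $\|p\|_1\le2nt$. So the ball has at most $n(4nt+1)^d\le n^{8n^3}$ nodes, where we used $n\ge\max(10,d)$. This gives $E_t\le8n^4\log n$, and
$$\varepsilon_t^2\ \le\ 64n^5\log n/t\ \le\ n^8/t=\varepsilon^2.$$

Now let $\rho$ be the hop distance to the beacon, and let $u=P^t\rho$. Then $|u-\rho|\le t$. Write $\partial_if(w)=f(w+e_i)-f(w)$. Since $\partial_iu=P^t\partial_i\rho$ and $|\partial_i\rho|\le n$, the claim gives
$$|\partial_iu(w)-\partial_iu(v)|\le n\varepsilon\operatorname{dist}(w,v).\tag{2}$$

**Step 2. Choosing $z$.** The quotient graph is connected and has at most $n$ nodes. So the prescribed orbit of $X$ contains a node $z_0$ with $\rho(z_0)\le n$. Let $F(p)=u(z_0+p)-\langle k,p\rangle$. Using $\|k\|_\infty\le1/(2n)$ and $\|p\|_1\le n(\rho(z_0+p)+n)$, we get
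$$F(p)\ge\tfrac12\rho(z_0+p)-t-\tfrac n2,\qquad F(0)\le n+t.$$
Thus $F$ attains its minimum at some $p^*$, and $z=z_0+p^*$ satisfies $\rho(z)\le4t+3n\le 5t$. Minimality gives $\partial_iu(z-e_i)\le k_i\le\partial_iu(z)$. By (2),
$$|\partial_iu(z)-k_i|\le n^2\varepsilon.\tag{3}$$
This choice of $z$ does not depend on $Y$.

**Step 3. Approximate coordinates.** Suppose $c_{8t}(z)=c_{8t}(z')$. Let $W\subset X$ and $W'\subset Y$ be the $L$-hop balls around $z$ and $z'$. Call $(w,w')\in W\times W'$ *matched* if $c_{7t}(w)=c_{7t}(w')$. Since $L\le t$, the partner property matches each node of either ball with a node that is no farther from the other center.

We first show that matched nodes have the same value of $u$. By induction, $c_j$ determines $\min(\rho,j+1)$. Each application of $P$ costs one layer. So $c_{7t}$ determines $P^t\min(\rho,6t)$, by the same rule in both graphs. This function equals $u$ wherever $\rho\le5t$. On $W$ we have $\rho\le4t+3n+L\le5t$. Hence a matched pair has $\rho(w)=\rho(w')\le5t$, and so $u(w)=u(w')$.

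In each orbit $O$ of $X$ or $Y$, choose a node $z_O$ within $n$ hops of the respective center. For $w=z_O+p$, write $O(w)=O$ and $\pi(w)=p$. On $W\cup W'$ we have $\|\pi(w)\|_1\le2nL$. Put $k'_i=\partial_iu(z')$.

For $w\in W\cup W'$, go from $z_{O(w)}$ to $w$ by $\|\pi(w)\|_1$ unit translations. Every node visited is within $n+2n^2L$ hops of the center. By (2) and (3), $\partial_iu$ at such a node is within $3n^3L\varepsilon$ of $k_i$ in $X$, and of $k_i'$ in $Y$. Summing, with $\delta=6n^4L^2\varepsilon$, gives
$$\begin{aligned}|u(w)-u(z_{O(w)})-\langle k,\pi(w)\rangle|&\le\delta&&(w\in W),\\ |u(w)-u(z_{O(w)})-\langle k',\pi(w)\rangle|&\le\delta&&(w\in W').\end{aligned}\tag{4}$$

Fix $i$. The $n+1$ nodes $z'+je_i$, $0\le j\le n$, are within $n^2$ hops of $z'$. They are matched with nodes within $n^2$ hops of $z$, two of which lie in one orbit. Let $\nu_i\in\{1,\dots,n\}$ be the difference of the two indices $j$. Let $v_i\in\mathbb Z^d$ be the corresponding translation between the two partners, so that $\|v_i\|_1\le2n^3$. By (4), $|\nu_ik_i'-\langle k,v_i\rangle|\le4\delta$.

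Define $Q$ by $Qe_i=v_i/\nu_i$, and let $\nu=\prod_i\nu_i\le n^d$. Set $\psi=\pi$ on $X$ and $\psi=Q\pi$ on $Y$. Then $\nu\psi$ is integer valued. On $W\cup W'$,
$$\|\psi(w)\|_1\le4n^4L,\qquad |u(w)-u(z_{O(w)})-\langle k,\psi(w)\rangle|\le\delta+8nL\delta\le9nL\delta.\tag{5}$$

**Step 4. Exact coordinates.** Form a bipartite multigraph on the at most $2n$ orbits of $X$ and $Y$. Each matched pair $(w,w')$ gives an edge from $O(w)$ to $O(w')$ with weight $\psi(w)-\psi(w')$. Traversing an edge backwards negates its weight.

Let $v$ be the total weight of a simple cycle, where cycles of length two are included. The cycle has at most $2n$ edges, and the terms $u(z_O)$ cancel around it. By (5),
$$\|\nu v\|_1\le n^d\cdot2n\cdot8n^4L=16n^{2d+7}\le\beta/2,$$
$$|\langle k,\nu v\rangle|\le n^d\cdot2n\cdot18nL\delta=216\,n^{4d+12}\varepsilon=216\,n^{-3}\beta^{-d}<\beta^{-d}/2.$$
So $v=0$ by (1). The edge weights are therefore differences of a potential. That is, there are vectors $\alpha_O$ such that $\Phi(w)=\psi(w)+\alpha_{O(w)}$ agrees on every matched pair. This function is defined on all of $X\sqcup Y$, and
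$$\Phi(w+p)=\Phi(w)+p\ \text{ on }X,\qquad \Phi(w+q)=\Phi(w)+Qq\ \text{ on }Y.\tag{6}$$

Repeat the pigeonhole argument of Step 3 with the nodes $z+je_i$ of $X$. By (6), it gives $\mu_i\in\{1,\dots,n\}$ and $q_i\in\mathbb Z^d$ with $Qq_i=\mu_ie_i$. Hence $Q$ is invertible. Each level set of $\Phi$ then has at most one node in each orbit, so it is finite.

**Step 5. The matching.** Let $H=\{q\in\mathbb Z^d:Qq\in\mathbb Z^d\}$. We have $\nu_ie_i\in H$ and $\mu_ie_i\in QH$, so both groups have index at most $n^d$ in $\mathbb Z^d$. Let $q\in H$ translate $X$ by $Qq$ and $Y$ by $q$. This action has at most $K=2n^{d+1}$ node orbits, and it adds $Qq$ to $\Phi$.

Let $\mathcal P_0$ partition $X\sqcup Y$ by the original node feature and the value of $\Phi$. Obtain $\mathcal P_{j+1}$ from $\mathcal P_j$ by one 1-WL refinement step. Every $\mathcal P_j$ has finite blocks, and $H$ permutes them. Distinct blocks inside one level set of $\Phi$ lie in different $H$-orbits, because a nonzero $q$ changes $\Phi$. Thus each proper refinement increases the number of $H$-orbits of blocks. That number is at most $K$, so $\mathcal P_K$ is equitable.

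We claim the following for $0\le j\le K$: if $w,w'$ are within $L-j$ hops of $z,z'$ respectively and $c_{7t+j}(w)=c_{7t+j}(w')$, then they share a block of $\mathcal P_j$.

For $j=0$ this is Step 4. For the inductive step, equality of $c_{7t+j+1}$ gives a bijection $N(w)\to N(w')$ preserving edge features and $c_{7t+j}$. The induction hypothesis applies to $w,w'$ and to each pair of corresponding neighbors. So $w,w'$ share a block of $\mathcal P_{j+1}$.

Since $L-K\ge n$ and $K\le t$, the case $j=K$ gives the last assertion of the lemma. In particular, $z$ and $z'$ share a block. By equitability, any block adjacent to a block meeting both graphs also meets both. As $X$ and $Y$ are connected, every block meets both. Hence $\mathcal P_K$ is a periodic matching. ∎

## Appendix D. Proof of Lemma 3

We show that the blocks of a periodic matching are the pairs of a congruence. In Euclidean terms, periodicity gives a full-rank lattice $\Lambda_0$ of periods of $X$ and an invertible linear map $T$ with the following property. For $\lambda\in\Lambda_0$, translating $X$ by $\lambda$ and $Y$ by $T\lambda$ permutes the blocks.

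**Step 1. Voronoi weights.** If the Voronoi cells of $x,x'\in X$ share a facet, let $a(x,x')$ be its $(d-1)$-volume divided by $|x-x'|$. Otherwise let $a(x,x')=0$. These weights are symmetric and periodic. As shown in Appendix B, the pairs with positive weight form a connected spanning subgraph of the cutoff graph.

Let $\gamma_{xx'}$ be the centroid of the facet. Its outer unit normal, seen from the cell $V_x$ of $x$, is $(x'-x)/|x'-x|$. The divergence theorem on $V_x$ gives
$$\sum_{x'}a(x,x')(x'-x)=0,\qquad \sum_{x'}a(x,x')(\gamma_{xx'}-x)(x'-x)^\top=\operatorname{vol}(V_x)\,I.\tag{7}$$
The terms of $(x,x')$ and $(x',x)$ in the second identity add up to $a(x,x')(x'-x)(x'-x)^\top$. Summing over $x\in X/\Lambda_0$ therefore gives
$$\sum_{x\in X/\Lambda_0}\sum_{x'}a(x,x')(x'-x)(x'-x)^\top=\kappa I,\qquad \kappa=2\operatorname{vol}(\mathbb R^d/\Lambda_0).\tag{8}$$

**Step 2. Lifting the weights.** Let $Z\subset X\times Y$ consist of the pairs that share a block. Since blocks are finite, $Z$ has finitely many $\Lambda_0$-orbits. For blocks $B,B'$ and $0<s\le r$, let $e(B,B',s)$ count the pairs in $(B\cap Y)\times(B'\cap Y)$ at distance $s$.

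Take $\zeta=(x,y)$ and $\zeta'=(x',y')$ in $Z$, lying in blocks $B$ and $B'$. Define
$$\omega(\zeta,\zeta')=\frac{a(x,x')}{e(B,B',|x-x'|)}\quad\text{if }a(x,x')>0\text{ and }|y-y'|=|x-x'|,$$
and $\omega=0$ otherwise. The weights $\omega$ are symmetric and $\Lambda_0$-invariant.

Fix $\zeta$ and $x'$ with $a(x,x')>0$. By equitability, the number of admissible $y'$ is positive and equals $e(B,B',|x-x'|)/|B\cap Y|$. Hence
$$\sum_{y'}\omega\big(\zeta,(x',y')\big)=\frac{a(x,x')}{|B\cap Y|}.\tag{9}$$

Write $\nabla f=f(\zeta')-f(\zeta)$. Let an unindexed sum run over the $\Lambda_0$-orbits of ordered pairs $(\zeta,\zeta')$. Then (7), (8) and (9) give
$$\sum_{\zeta'}\omega(\zeta,\zeta')\nabla x=0\ \text{ for each }\zeta,\qquad \sum\omega\,\nabla x\,\nabla x^\top=\kappa I.\tag{10}$$

**Step 3. Comparing energies.** The displacement $D(x,y)=y-Tx$ is $\Lambda_0$-invariant. By the symmetry of $\omega$ and the first identity of (10),
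$$\sum\omega\,\langle T\nabla x,\nabla D\rangle=-2\sum\omega\,\langle T\nabla x,D(\zeta)\rangle=0.$$
We have $\nabla y=T\nabla x+\nabla D$, and $|\nabla y|=|\nabla x|$ wherever $\omega>0$. Therefore
$$\kappa d=\sum\omega|\nabla x|^2=\sum\omega|\nabla y|^2=\kappa\|T\|_F^2+\sum\omega|\nabla D|^2.\tag{11}$$

So $\|T\|_F^2\le d$. Exchanging $X$ and $Y$ gives $\|T^{-1}\|_F^2\le d$. The singular values of $T$ thus satisfy $\sum_i(\sigma_i^2+\sigma_i^{-2})\le2d$, which forces every $\sigma_i=1$. Hence $T$ is orthogonal, and (11) shows that $\nabla D=0$ wherever $\omega>0$.

**Step 4. The congruence.** Take any $\zeta\in Z$ and let $g_\zeta(x)=Tx+D(\zeta)$. Suppose $(x,g_\zeta x)\in Z$ and $a(x,x')>0$. By (9) and $\nabla D=0$, we also have $(x',g_\zeta x')\in Z$. By connectivity, $(x,g_\zeta x)\in Z$ for all $x\in X$. Exchanging $X$ and $Y$ shows $(g_\zeta^{-1}y,y)\in Z$ for all $y\in Y$. Thus $g_\zeta$ maps $X$ onto $Y$ and keeps each atom in its block. In particular, it is a congruence.

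For any $\zeta,\zeta'\in Z$, the map $g_\zeta^{-1}g_{\zeta'}$ is a translation that keeps each atom of $X$ in its block. Blocks are finite, so the translation is zero. Hence all $g_\zeta$ equal one congruence $g$, and $Z$ is its graph. Since each block meets both crystals, the blocks are the pairs $\{x,gx\}$. ∎

## Appendix E. Proof of Theorem 2

It suffices to replace Lemma 3 in Appendix A. We show that the blocks of a periodic matching of stable graphs are the pairs of an isomorphism.

Restrict the partition to $X$, and let $d_{BB'}$ be the number of neighbors that a node of $B$ has in $B'$. Counting edges gives $|B|d_{BB'}=|B'|d_{B'B}$. Let $\xi$ be an injective barycentric placement, and let $\bar\xi$ be its average over each block. Averaging the equation $\deg(w)\xi(w)=\sum_{v\in N(w)}\xi(v)$ over $w\in B$ gives
$$\deg(B)\,\bar\xi(B)=\sum_{B'}d_{BB'}\,\bar\xi(B').$$

So $\bar\xi$, viewed as a function on nodes, is also harmonic. The difference $\bar\xi-\xi$ is invariant under the finite-index group $QH$, so it takes finitely many values. By the maximum principle it is constant. Hence $\xi$ is constant on blocks, and each block has exactly one node in $X$.

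The same holds in $Y$. The blocks thus define a bijection $X\to Y$. By equitability, it preserves node features, edges and edge features. ∎

## Appendix F. Proof of Proposition 2

We construct crystals with one atom that can move without changing any edge length. Let $\eta$ be the reciprocal of a large integer, and set
$$r=1-\eta,\qquad w=re_1,\qquad A=\{z\in\eta\mathbb Z^d:\ |z-\lambda|\ge1\text{ for all }\lambda\in4\mathbb Z^d\}.$$
For $v$ with $|v|<\eta$ and $|v-w|=r$, let $X_v=A\cup(\{w,v\}+4\mathbb Z^d)$. Give the copies of $v$ their own species.

The distance from $v$ to $A$ exceeds $r$, so its only neighbor is $w$. Thus the cutoff graph, with its edge lengths, does not depend on $v$.

The graph is connected. From any point of $A$, moving the first coordinate away from the nearest multiple of 4 by grid steps stays in $A$ and reaches a hyperplane $z_1\in2+4\mathbb Z$. The grid hyperplanes $z_i\in2+4\mathbb Z$ lie in $A$, and their union is connected because $d\ge2$. Finally, $w$ is adjacent to $e_1\in A$.

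Consider a point at distance $s$ from $4\mathbb Z^d$. It is within $s+\eta$ of a copy of $v$. It is also within $\max(0,1-s)+\eta\sqrt d$ of $A$: move it radially out to distance $1+\eta\sqrt d/2$ if necessary, and round to the grid. Hence $R(X_v)\le\frac12+\eta\sqrt d$, and $r\ge\theta R(X_v)$ for small $\eta$.

In $X_0$, the special atom has exactly one other atom at distance less than 1. For $v=r(1-\cos\varphi,\sin\varphi,0,\dots,0)$ with small $\varphi>0$, it has at least two, namely $w$ and $e_2$. So $X_0\not\simeq X_v$. ∎
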